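# A Short Proof of the MDL Denoising Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rissanen's denoising theorem states that, for data expanded in a complete orthonormal basis, his *normalized maximum likelihood* (*NML*) criterion is minimized over the nonempty proper subsets of the coefficients by keeping either the largest or the smallest ones in absolute value. We prove it with a single exchange of coefficients and the inequality $\ln(1+t)<t$ for $t\neq0$. The proof needs no derivatives, no iteration, and no separate treatment of ties. It also allows the term of the criterion that depends only on the number of retained coefficients to be arbitrary.

**keywords:** minimum description length, orthonormal regression, threshold, exchange argument

## 1 Introduction

A common way to remove noise from a sequence $x_1,\ldots,x_n$ is to expand it in an orthonormal basis, keep the coefficients $c_i$ with indices in a set $\gamma$, and transform back. Donoho and Johnstone, [3], choose $\gamma$ with a threshold derived from bounds on the risk. Rissanen, [5], chooses it by the *Minimum Description Length* (*MDL*) principle. If $\gamma$ has $k$ elements, $0<k<n$, and $S$ and $T$ are the sums of squares of the retained and the discarded coefficients, his criterion is

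$$
C_\gamma(\mathbf x)=k\ln\frac Sk+(n-k)\ln\frac{T}{n-k}+h(k), \tag{1}
$$

with $h(k)=\ln((n-k)/k)$. His main result, Theorem 2 of [5], is that a minimizing set consists of the $k$ largest or the $k$ smallest coefficients in absolute value, for some $k$. Together with an identity relating the two kinds of sets, this cuts the search from $2^n-2$ evaluations to at most $n$.

The proof in [5] differentiates the criterion twice with respect to a squared coefficient and distinguishes three cases by the sign of the first derivative. In two of them, coefficients are exchanged repeatedly until one of the extreme sets is reached. The third, $S/k=T/(n-k)$, is settled by the assertion that all the squared coefficients must then be equal, which is not so; see Section 4. Roos, Myllymäki and Tirri, [7], and Roos, Myllymäki and Rissanen, [6], later interpreted the criterion as a clustering of the coefficients into two normal populations. The latter paper quotes the theorem from [5].

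The theorem also belongs to a family of results on optimal partitions into consecutive blocks, such as those of Chakravarty, Orlin and Rothblum, [1], and of Nielsen and Nock, [4]. A standard argument for such results applies here as well. One extends the criterion to a function of a real variable $S$, checks strict concavity, concludes that the minimum is at an end of the range of $S$, and identifies the subsets with extreme sums.

We argue instead from the observation that a set which is neither of the two extreme ones admits an exchange in *each* direction. One inequality bounds the effect of an exchange strictly from above by a constant times the change in $S$. Whatever the constant is, one of the two exchanges is therefore an improvement. The idea of exchanging coefficients is Rissanen's, and the constant is his first derivative. The inequality is the familiar tangent form of the concavity of the logarithm. Our contribution is this way of combining them, which removes the cases and the iteration of [5] and closes its gap. Compared with the endpoint argument the saving is smaller: we need neither the function of a real variable nor the determination of its range.

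Section 2 recalls where the criterion comes from and why we leave $h$ arbitrary. The proof is in Section 3, and it uses only the definition (1).

## 2 The *NML* Criterion

The criterion results from repeated use of Shtarkov's normalization, [8], whose first stage was evaluated exactly for linear regression by Dom, [2]. In [5] the integrals are computed from sufficient statistics and their distributions. Ordinary polar coordinates are enough.

Consider normal linear regression on $k$ linearly independent regressors, $0<k<n$, and put $m=n-k$. Let $S$ and $T$ be the squared lengths of the projections of the data on the span of the regressors and on its orthogonal complement. For $T>0$ the maximized likelihood is $(2\pi eT/n)^{-n/2}$. Polar coordinates in the two subspaces give, for measurable $\phi\ge0$,

$$
\int\phi(S(\mathbf y),T(\mathbf y))\,d\mathbf y
=B\int_0^\infty\!\!\int_0^\infty\phi(s,t)\,s^{k/2-1}t^{m/2-1}\,ds\,dt,
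\qquad B=\frac{\pi^{n/2}}{\Gamma(k/2)\Gamma(m/2)}. \tag{2}
$$

The first normalization is over the region $S\le s_0$, $T\ge t_0$, where $s_0,t_0>0$. By (2) the integral of $T^{-n/2}$ over this region is $B(2/k)^2(s_0/t_0)^{k/2}$, so the normalized density is

$$
(k/2)^2B^{-1}(t_0/s_0)^{k/2}\,T^{-n/2}.
$$

For data with $S,T>0$ the best admissible bounds are $s_0=S$ and $t_0=T$, which give $(k/2)^2B^{-1}S^{-k/2}T^{-m/2}$.

The second normalization is over a fixed range $0<s_1\le S\le s_2$, $0<t_1\le T\le t_2$, assumed to contain the data. By (2) the integral is now $(k/2)^2L$, where $L=\ln(s_2/s_1)\ln(t_2/t_1)$. Hence

$$
\hat f(\mathbf x;\gamma)=\frac{S^{-k/2}\,T^{-m/2}}{BL}. \tag{3}
$$

The third normalization in [5], which follows the maximization over $\gamma$, divides by a constant and has no effect on the choice of $\gamma$.

Apart from terms independent of $\gamma$, then, $-2\ln\hat f(\mathbf x;\gamma)$ is (1) with

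$$
h(k)=k\ln k+m\ln m-2\ln\Gamma(k/2)-2\ln\Gamma(m/2).
$$

Stirling's approximation replaces this by $\ln(km)$ plus a constant, which gives the corrected criterion in Equation (6) of [6]. Equation (20) of [5] has the factor $k/2$ where our second integral has $(k/2)^2$, and this accounts for its choice $h(k)=\ln(m/k)$. By leaving $h$ arbitrary we cover all three versions.

## 3 Minimization for Orthonormal Bases

Let $n\ge2$, let $W$ be an orthonormal $n\times n$ matrix, and put $\mathbf c=W'\mathbf x$. For the regression on the columns of $W$ with indices in $\gamma$ we have

$$
S=\sum_{i\in\gamma}c_i^2,\qquad T=\sum_{j\notin\gamma}c_j^2 .
$$

We set $\ln0=-\infty$, so that (1) is defined for all data.

Call $\gamma$ an *upper* set if $c_i^2\ge c_j^2$ whenever $i\in\gamma$ and $j\notin\gamma$, and a *lower* set if $c_i^2\le c_j^2$ for all such pairs. These are the index sets of the $k$ largest and the $k$ smallest coefficients in absolute value, with ties broken in any way. The way ties are broken does not affect the criterion, whose values on the upper and the lower sets of size $k$ we denote by $C_{(k)}(\mathbf x)$ and $\bar C_{(k)}(\mathbf x)$.

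**Theorem 1** *Let $W$ be orthonormal, let $\mathbf x\in\mathbb R^n$, and let $h$ be any real function on $\{1,\ldots,n-1\}$. Every set that minimizes (1) among the index sets with $0<k<n$ elements is an upper or a lower set. Moreover,*

$$
\bar C_{(k)}(\mathbf x)=C_{(n-k)}(\mathbf x)+h(k)-h(n-k), \tag{4}
$$

*and a minimizing set can be found with $n-1$ evaluations of the criterion.*

For $h(k)=\ln((n-k)/k)$ the last two terms of (4) add up to $2\ln((n-k)/k)$, and we obtain all of Theorem 2 of [5].

**Proof:** Suppose that $\gamma$ is neither upper nor lower. Then some exchange of an index in $\gamma$ with one outside increases $S$, and some other exchange decreases it. The first decreases $T$, so both $S$ and $T$ are positive. An exchange that turns $S,T$ into $S+d,\,T-d$, with $d\ne0$, changes the criterion by

$$
k\ln\Big(1+\frac dS\Big)+(n-k)\ln\Big(1-\frac dT\Big)\;<\;d\,\Big(\frac kS-\frac{n-k}T\Big), \tag{5}
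$$

because $\ln(1+t)<t$ for $t\ge-1$, $t\ne0$. Both signs of $d$ are available, so one of the two exchanges makes the right-hand side at most zero. Hence $\gamma$ is not a minimizer.

Passing to the complement of $\gamma$ interchanges the first two terms of (1), and it turns a lower set of size $k$ into an upper set of size $n-k$. This proves (4). Once the coefficients are sorted by absolute value, the candidates form $n-1$ such complementary pairs. By (4) it suffices to evaluate one member of each pair, namely one with the smaller value of $h$. ∎

The proof also shows when the lower sets can be ignored. In [6] the retained coefficients are required to have the larger variance. Suppose accordingly that we minimize only over the sets with $S/k\ge T/(n-k)$. If such a set is not upper, it admits an exchange with $d>0$, so that $T>0$ and hence $S>0$. The exchange preserves the restriction, and by (5) it reduces the criterion. Under this restriction every minimizer is therefore an upper set.

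## 4 Examples

We give two examples, both with the original choice $h(k)=\ln((n-k)/k)$.

In the first, $\mathbf c'=(7,5,5,1)$. The set $\gamma=\{1,4\}$ has $S/k=T/(n-k)=25$, although the squared coefficients are not all equal, so it escapes the argument in [5]. In (5) the right-hand side is zero, and the strict inequality still gives an improvement. For instance, exchanging index 4 for index 2 has $d=24$ and changes the criterion by $2\ln(1-24^2/50^2)<0$. The candidates of the theorem have the following values.

| $k$ | 1 | 2 | 3 |
|---|---|---|---|
| $\exp C_{(k)}$ | 722211 | 231361 | 11979 |
| $\exp\bar C_{(k)}$ | 107811 | 231361 | 240737/3 |

The only minimizer is the upper set $\{1,2,3\}$.

In the second example, $\mathbf c'=(3,1,1)$. For $k=1,2$ the values of $\exp C_{(k)}$ are $18$ and $25/2$, and those of $\exp\bar C_{(k)}$ are $50$ and $9/2$. The only minimizer is now the lower set $\{2,3\}$. Thus neither alternative in the theorem can be omitted.
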